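# Occam's Razor for Over-parameterized Neural Networks Minimizing Empirical Risk with One Output Gate

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a small network expresses a data distribution. Does every empirical risk minimizer in a much larger class generalize as well as if the small architecture were known? We prove that it does for ReLU networks with parameters in $[-1,1]$, once the inputs are shifted away from zero and the output passes through one multiplicative gate. If a network with $S$ neurons fits the data, then every minimizer that is at least one layer deeper and sufficiently wide has at most $24(S+6)$ neurons that are nonlinear on the input cube. In dimension $n$, its error on the distribution after $N$ samples is $\widetilde O(S^2(n+S)/N)$, and $\widetilde O(S(n+S)/N)$ at constant depth. These bounds do not depend on the trained width or on the margin, and they are minimax optimal up to a logarithm. We also bound the learning curve of each individual distribution from both sides by its approximation error. Without the gate, exponentially many samples can be necessary even for a halfspace.

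## 1 Introduction

A network with far more parameters than training samples can fit the data in many ways, and a theory of generalization must explain why the fit selected by training is a good one. A natural hope is that the number of samples needed is governed by the size of the smallest network that expresses the distribution, whatever the size of the trained network.

Yu et al. (2025) studied this for networks with parameters in $[-1,1]$ that minimize the cross-entropy risk. If a two-layer network of width $W_0$ classifies the distribution with output margin, or *confidence*, $c$, they show that about $(nW_0/c)^2$ samples suffice for every sufficiently wide minimizer. Their lower bound is of order $nW_0$. When the expressing network has depth $D_0$, their bound requires about $K^{2n}$ samples, where $K=2^{D_0+2}W_0^{D_0-1}n/c$. They ask for a bound that is polynomial in the width, depth and confidence of the expressing network.

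Margin bounds do not supply one. They measure a product of weight norms divided by $c$, and this ratio can be exponential in the number of neurons.

We obtain such a bound after a small change to the model. The hidden layers are ordinary ReLU layers with parameters in $[-1,1]$, and they read $\mathbf 1+x$ in place of $x$. The network has two linear outputs $u$ and $v$, and its logit is

$$F(x)=u(x)\tanh v(x).$$

We minimize the cross-entropy over real parameters, with no penalty term. The minimizers then use, up to a constant factor, no more nonlinear neurons than the data require.

**Theorem 1.1 (Informal, Theorem 4.1).** *Suppose a ReLU network with $S$ neurons fits a dataset. Then every sufficiently wide minimizer with at least one more layer also fits it, and all but $24(S+6)$ of its neurons are strictly positive on the whole input cube.*

A neuron that is always positive acts linearly and can be eliminated. So the trained classifier coincides with that of a small network, on unseen inputs as well.

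**Theorem 1.2 (Informal, Theorems 4.2 and 5.1).** *Suppose a network with $S$ neurons and fewer than $L$ hidden layers expresses the distribution. Then every sufficiently wide minimizer with $L$ hidden layers has error $\widetilde O(\min\{L,S\}\,S(n+S)/N)$. For $L\ge3$, no learning rule improves this by more than a logarithmic factor.*

Since $S\le W_0D_0$, the bound is polynomial in $W_0$ and $D_0$. The confidence determines only how wide the trained network must be.

Expressive ability also controls generalization for individual distributions, including those with noisy labels.

**Theorem 1.3 (Informal, Theorem 5.2).** *Fix $n$ and $L\ge 3$, and let $a_L(S)$ be the least error attainable with $S$ neurons in $L$ hidden layers. If $a_{L-1}(S)\le S^2/N$, then the error of every sufficiently wide minimizer lies between $a_L(O(S))$ and $\widetilde O(S^2/N)$.*

Two further results identify the source of this behavior.

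**The gate** (Section 6.1). With a linear output, there is a halfspace on which minimizers need exponentially many samples, while gated minimizers need polynomially many.

**The loss function** (Section 6.2). Every strictly decreasing convex loss has the same effect. This includes the linear loss, which fails for ungated networks.

## 2 Related Work

**Generalization bounds.** VC bounds grow with the trained architecture (Bartlett et al., 2019). Norm-based bounds avoid dependence on the width (Bartlett, 1998; Neyshabur et al., 2015; Golowich et al., 2018; Sellke, 2023; Nakhleh & Nowak, 2026). They yield guarantees for wide global minimizers (Wei et al., 2019; Parkinson et al., 2024; Yu et al., 2025) in terms of a norm-to-margin ratio. Vardi & Shamir (2020) replace large weights by small ones, under assumptions on the inputs and at a cost exponential in the depth.

**Narrow teachers.** Buzaglo et al. (2024) show that a random interpolating quantized network generalizes when a narrow teacher exists. Madhow & Wang (2026) prove related adaptive bounds. Both guarantees grow with the number of neurons in the trained network.

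**Occam's razor.** It is classical that a nearly smallest consistent hypothesis generalizes (Blumer et al., 1989). Manoj & Srebro (2023) and Harel et al. (2024) analyze rules that explicitly minimize size on noisy data. Our Theorem 5.2 follows their strategy of patching the mistakes of a good predictor. Nakhleh & Nowak (2025) obtain sparsest shallow networks from $\ell^p$ penalties with $p<1$. Jacot (2025) and Musat (2026) relate weight norms to circuit size and to Kolmogorov complexity, respectively. In our setting the neuron count arises from the box constraint, with no sparsity penalty or quantization.

**The model.** Multiplicative gates appear in mixtures of experts (Jacobs et al., 1991) and gated linear units (Dauphin et al., 2017). Our output is a softmax mixture of the two experts $u$ and $-u$. Box constraints also arise implicitly under AdamW (Xie & Li, 2024).

## 3 Notation

Let $\sigma(t)=\max\{t,0\}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise, and $\widetilde O$ hides logarithms.

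### 3.1 Neural networks

An affine function is **admissible** if its coefficients and constant term lie in $[-1,1]$. For $x\in[0,1]^n$, a network of width $W$ with $L$ hidden layers computes

$$h_{0,j}=1+x_j\quad(j\le n),\qquad h_{\ell,i}=\sigma\big(P_{\ell,i}(h_{\ell-1})\big)\quad(1\le\ell\le L,\ i\le W),$$

with each $P_{\ell,i}$ admissible.

The **ungated class** $\mathbf H_{W,L}(n)$ consists of the admissible functions of $h_L$. The **gated class** $\mathbf G_{W,L}(n)$ consists of the networks $F=u\tanh v$, where $u$ and $v$ are admissible functions of the same $h_L$. A hidden neuron is **switching** if it equals zero at some point of $[0,1]^n$.

Expressive ability is measured by the class $\mathbf N_L(S)$ of networks with at most $S$ ReLU neurons in at most $L$ layers. Each neuron applies $\sigma$ to an affine function of $x$ and of the neurons in all earlier layers. The output is an affine function of $x$ and of all neurons. The parameters are arbitrary real numbers. In particular, $\mathbf N_L(S)$ contains the usual layered networks of that size. We always take $S\ge1$, and write

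$$V_L(S)=\min\{L,S\}\,S\,(n+S).$$

### 3.2 Data distributions

For a distribution $\mathcal D$ on $[0,1]^n\times\{-1,1\}$, let $\mathrm{err}_{\mathcal D}(F)=\Pr(yF(x)\le0)$. The accuracy is $A_{\mathcal D}(F)=1-\mathrm{err}_{\mathcal D}(F)$. A function $F$ **fits** a dataset if $yF(x)>0$ at each of its points.

**Definition 3.1.** A dataset or distribution is **expressed by $\mathbf N_L(S)$ with confidence $c>0$** if some $f\in\mathbf N_L(S)$ with parameters in $[-1,1]$ satisfies $yf(x)\ge c$ on it (almost surely, for a distribution).

The restriction on the parameters affects only the value of $c$. Indeed, scaling layer $\ell$ by $\lambda^\ell$ and the output by $\lambda^{L+1}$ multiplies each parameter by a positive power of $\lambda$. Thus a dataset fitted by any member of $\mathbf N_L(S)$ is expressed with some positive confidence.

### 3.3 Empirical risk minimizers

Let $\phi(t)=\ln(1+e^{-t})$, let $\mathcal D_{tr}=\{(x_i,y_i)\}_{i=1}^N$, and let $q\ge1$. Following Yu et al. (2025), we allow approximate minimization. We call $F\in\mathbf G_{W,L}(n)$ a **$q$-minimizer** if

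$$\sum_i\phi(y_iF(x_i))\le q\min_{G\in\mathbf G_{W,L}(n)}\sum_i\phi(y_iG(x_i)).$$

The minimum exists by compactness, and $q=1$ gives the exact minimizers.

## 4 Generalization Based on the Number of Neurons

### 4.1 Minimizers have few nonlinear neurons

We use two conditions on the width:

$$W\ge\max\Big\{24(S+6),\ \ 2L(n+S),\ \ \frac{5(n+S)^2\ln(2W)}{c}\Big\},\tag{1}$$

$$W^{L-1}\ge\ln(2qN).\tag{2}$$

Both hold for all sufficiently large $W$. Condition (2) allows $q$ to be exponential in the width. The following theorem is proved in Appendix A.

**Theorem 4.1.** *Let $L\ge2$, and let a dataset of $N$ points be expressed by $\mathbf N_{L-1}(S)$ with confidence $c$. Under (1) and (2), every $q$-minimizer $F=u\tanh v$ in $\mathbf G_{W,L}(n)$ has the following properties.*

1. *$F$ fits the dataset.*
2. *At most $24(S+6)$ of its hidden neurons are switching.*
3. *$u$ has constant sign on $[0,1]^n$, and some $f\in\mathbf N_L(24(S+6))$ has the same sign as $F$ everywhere on $[0,1]^n$.*

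**Proof idea.** The amplitude $u$ is largest when all parameters equal $1$. The label can be computed at the cost of an $O(S/W)$ fraction of this amplitude: $S$ neurons copy the small network, the others carry the amplitude, and the gate supplies the sign. A minimizer must do about as well on at least one training point.

The main step is an inequality of Harnack type. The gap between a neuron and its largest possible value varies by a factor of at most $4$ over the cube, at every depth. A neuron that vanishes anywhere is therefore far from maximal everywhere, and it costs an $\Omega(1/W)$ fraction of the amplitude at that training point. These costs add over all layers, so only $O(S)$ neurons can be switching.

By property 3, the gate can be deleted after training. The classifier is the ungated network $v$ or $-v$.

### 4.2 A lower bound for accuracy

The next theorem is proved in Appendix B.

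**Theorem 4.2.** *Let $L\ge2$, $N\ge2$ and $\delta\in(0,1)$, and let $\mathcal D$ be expressed by $\mathbf N_{L-1}(S)$ with confidence $c$. With probability at least $1-\delta$ over $\mathcal D_{tr}\sim\mathcal D^N$, for all $W,q$ satisfying (1) and (2), every $q$-minimizer $F\in\mathbf G_{W,L}(n)$ satisfies*

$$A_{\mathcal D}(F)\ge1-O\Big(\frac{V_L(S)\ln N+\ln(1/\delta)}{N}\Big).$$

A layered network of width $W_0$ and depth $D_0$ has $D_0-1$ hidden layers and fewer than $W_0D_0$ hidden neurons. This gives the polynomial bound.

**Corollary 4.3.** *Suppose a network of width $W_0$ and depth $D_0\ge2$ expresses $\mathcal D$ with any positive confidence. For every $L\ge D_0$ and all sufficiently large $W$,*

$$N=\widetilde O\Big(\frac{W_0^2D_0^2(n+W_0D_0)+\ln(1/\delta)}{\epsilon}\Big)$$

*samples ensure, with probability $1-\delta$, that all minimizers in $\mathbf G_{W,L}(n)$ have accuracy at least $1-\epsilon$. The hidden factor does not depend on $W$, $L$ or the confidence.*

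### 4.3 Comparison with earlier conclusions

**Bounds based on expressive ability.** For a two-layer expressing network, take $L=2$ in Theorem 4.2. The sample size is $\widetilde O(W_0(n+W_0)/\epsilon)$, compared with $\widetilde O(n^2(W_0+c)^2/(c\epsilon)^2)$ in Yu et al. (2025). When $W_0\le n$, it matches their lower bound $\Omega(nW_0)$ up to a logarithm at constant accuracy. For deep networks, Corollary 4.3 has none of the exponential dependence on $n$ and $D_0$ in their Appendix K.

**Norm-based bounds.** The product of the row norms of the expressing network can be of order $nW_0^{D_0-1}$. Margin bounds then require about $(nW_0^{D_0-1}/c)^2$ samples, even before any explicit depth factor is counted.

**Bounds for narrow teachers.** For noiseless regression, Madhow & Wang (2026) obtain the rate $\widetilde O(W_0D_0\,WL/N)$ in our notation. This becomes vacuous as $W\to\infty$, whereas Theorem 4.2 is uniform in $W$.

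## 5 Lower Bounds for Sample Complexity

### 5.1 No learning rule does substantially better

**Theorem 5.1.** *Let $n\ge3$, $L\ge3$, $S\ge6$, $\epsilon\le1/8$ and $\delta\le1/100$. Suppose a learning rule uses $N$ samples and has error at most $\epsilon$, with probability $1-\delta$, on every distribution expressed by $\mathbf N_{L-1}(S)$ with positive confidence. Then $N=\Omega(V_L(S)/\epsilon)$.*

The proof, in Appendix C, adapts the bit extraction method of Bartlett et al. (1998). It follows that gated minimization is optimal up to a logarithm for all $S$ at once, although it is not given $S$.

### 5.2 The learning curve of an individual distribution

Call $\mathcal D$ **conflict-free** if two independent samples almost surely do not have equal inputs and different labels. This covers all deterministic labelings. It also covers arbitrary label noise when the input distribution has no atoms. Define

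$$a_L(S)=\inf_{f\in\mathbf N_L(S)}\mathrm{err}_{\mathcal D}(f).$$

**Theorem 5.2.** *There is an absolute constant $C_0$ with the following property. Let $\mathcal D$ be conflict-free, $L\ge3$, $S\ge1$, $N\ge2$, $q\ge1$ and $\delta\in(0,1)$. Put*

$$k=\Big\lceil C_0\Big(S+\sqrt{N\,a_{L-1}(S)+\ln(3/\delta)}\Big)\Big\rceil.$$

*There is a $W_*$, depending on these quantities, such that with probability at least $1-\delta$, for all $W\ge W_*$, every $q$-minimizer $F\in\mathbf G_{W,L}(n)$ satisfies*

$$a_L(k)\ \le\ \mathrm{err}_{\mathcal D}(F)\ \le\ O\Big(\frac{V_L(k)\ln N}{N}\Big).$$

The proof is in Appendix D.

**Corollary 5.3.** *In the setting of Theorem 5.2, fix $\delta$. Each of the following holds with probability $1-\delta$ for all sufficiently wide $q$-minimizers, with constants depending on $\delta$.*

1. *If $a_L(S)>\epsilon$, the error exceeds $\epsilon$ unless $N=\Omega(S^2)$.*
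2. *The error is at most $O(L\ln N)\cdot\big(a_{L-1}(S)+(n+S)^2/N\big)$.*
3. *Suppose $a_{L-1}(S)$ and $a_L(S)$ are both $\Theta(S^{-2\alpha})$ for some $\alpha>0$. Then the error is between $\Omega(N^{-\alpha/(1+\alpha)})$ and $O(N^{-\alpha/(1+\alpha)}\ln N)$, with constants that also depend on $\mathcal D$ and $L$.*

*Proof.* For 1, apply Theorem 5.2 with one neuron, which gives $k=O(\sqrt N)$, and use that $a_L$ is nonincreasing. For 2, use $V_L(k)\le L(n+k)^2$. For 3, take $S=\lceil N^{1/(2+2\alpha)}\rceil$, so that $k=\Theta(S)$. ∎

For comparison, the lower bound for all distributions in Yu et al. (2025, Theorem 5.4) has threshold of order $nW_0^{1/(n+1)}$ and produces one bad minimizer. In the gated model, part 1 has a quadratic threshold and applies to every wide minimizer.

## 6 Interpretation of the Mechanism

### 6.1 Importance of the gate

An ungated network can increase its output on the data only by computing the label with a larger margin. It may therefore prefer memorizing irrelevant features to using a simple rule of low confidence.

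**Proposition 6.1.** *Fix $L\ge2$ and let $n$ be sufficiently large. There is a distribution expressed by $x_1-\frac12$ with confidence $2^{-n}$ that has the following property. For $n^7\le N\le2^{n/3}$ and each sufficiently large $W$, with probability at least $0.9$, every cross-entropy minimizer in $\mathbf H_{W,L}(n)$ has error at least $n^{-7}/2$.*

The proof is in Appendix E. On the same distribution, Theorem 4.2 gives gated minimizers error $O(n\ln N/N)$, so they fall below this level after $\widetilde O(n^8)$ samples.

### 6.2 The choice of loss function

Theorem 4.1 does not rely on the exponential tail of the cross-entropy.

**Proposition 6.2.** *Replace $\phi$ by any strictly decreasing convex function on $\mathbb R$. Then Theorems 4.1 and 4.2 hold for exact minimizers, with (2) replaced by $W>4N(S+5)$.*

The proof is in Appendix F. The proposition includes $\phi(t)=-t$, which Yu et al. (2025, Section 6.3) identify as a bad loss for ungated networks.

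## 7 Conclusion

With bounded parameters and one output gate, minimizing the empirical risk also controls the number of nonlinear neurons. The resulting sample complexity is governed by the size of the smallest expressing network and is optimal up to a logarithm, however wide the trained network is.

**Limitations and future work.** Our model differs from that of Yu et al. (2025) by the gate and the input shift, and the proof uses both. We also bound the biases at every depth, as they do for two layers. We make no claim of a polynomial bound for their ungated deep class. Our results concern exact and approximate global minimizers, and do not show that gradient descent finds them. Finally, the width $W_*$ in Theorem 5.2 is not explicit, and the two sides of that theorem differ by one layer.

## Appendix A. Proof of Theorem 4.1

### A.1 Preparatory results

Assume $W\ge2$. All quantities below are functions on $[0,1]^n$. Define

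$$M_1=1+\sum_{j=1}^n(1+x_j),\qquad M_{\ell+1}=1+WM_\ell,\qquad T_\ell=1+\sum_ih_{\ell,i}.$$

Thus $M_\ell$ is the value of a neuron in layer $\ell$ when all parameters equal $1$, and $T_0=M_1$. Since $h_\ell\ge0$, every admissible $P$ satisfies $|P(h_\ell)|\le T_\ell$. By induction,

$$0\le h_{\ell,i}\le T_{\ell-1}\le M_\ell\quad(1\le\ell\le L),\qquad T_L\le M_{L+1}.$$

For all $x,x'$ and $1\le\ell\le L$,

$$M_\ell(x)\le2M_\ell(x'),\qquad W^{L-\ell}M_\ell\le M_L\le\tfrac32W^{L-\ell}M_\ell.\tag{3}$$

The first inequality follows by induction from $n+1\le M_1\le2n+1$. The others follow from $M_L=W^{L-\ell}M_\ell+\sum_{0\le j<L-\ell}W^j$, since the last sum is at most $W^{L-\ell}$ and $M_\ell\ge2$.

Define the **cost** of a neuron by $e_{\ell,i}=T_{\ell-1}-h_{\ell,i}\ge0$, and put $\Delta_\ell=M_{\ell+1}-T_\ell$. Then $\Delta_0=0$ and $M_\ell-h_{\ell,i}=\Delta_{\ell-1}+e_{\ell,i}$. Summing over $i$ gives

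$$\Delta_\ell=W\Delta_{\ell-1}+\sum_ie_{\ell,i},\qquad\text{and hence}\qquad\Delta_L=\sum_{\ell=1}^LW^{L-\ell}\sum_ie_{\ell,i}.\tag{4}$$

Call a nonnegative function $g$ **balanced** if $g(x)\le4g(x')$ for all $x,x'\in[0,1]^n$. Nonnegative linear combinations and pointwise minima of balanced functions are balanced.

**Lemma A.1.** *For $0\le\ell\le L$ and every admissible $P$, the function $M_{\ell+1}-P(h_\ell)$ is balanced. For every hidden neuron, $M_\ell-h_{\ell,i}$ is balanced.*

*Proof.* Write $P(h)=b+\sum_iw_ih_i$. For $\ell=0$,

$$M_1-P(h_0)=(1-b)+\sum_j(1-w_j)(1+x_j),$$

which is balanced.

Suppose the first claim holds for $\ell-1$. Then

$$M_\ell-h_{\ell,i}=\min\{M_\ell,\ M_\ell-P_{\ell,i}(h_{\ell-1})\}$$

is balanced. Next,

$$M_{\ell+1}-P(h_\ell)=(1-b)+\sum_i(M_\ell-w_ih_{\ell,i}).$$

If $w_i\ge0$, the $i$-th summand equals $(1-w_i)M_\ell+w_i(M_\ell-h_{\ell,i})$, so it is balanced. If $w_i<0$, the summand lies between $M_\ell$ and $2M_\ell$, so it is balanced by (3). The sum is therefore balanced. ∎

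**Lemma A.2.** *Let $B\ge1$ and $W\ge24B$, and let $u$ be an admissible function of $h_L$. Suppose that at one point $x^*$,*

$$|u(x^*)|\ge M_{L+1}(x^*)-BM_L(x^*).$$

*Then at most $24B$ hidden neurons are switching, and $u$ has constant nonzero sign on $[0,1]^n$.*

*Proof.* Functions written without an argument are evaluated at $x^*$. Since $|u|\le T_L$, we have $\Delta_L\le BM_L$. By (4) and (3), for $1\le\ell\le L$,

$$\Delta_{\ell-1}\le\frac{\Delta_L}{W^{L-\ell+1}}\le\frac{3B}{2W}M_\ell\le\frac{M_\ell}{16}.$$

Suppose $h_{\ell,i}(x')=0$ for some $x'$. Lemma A.1 and (3) give

$$M_\ell-h_{\ell,i}\ge\tfrac14M_\ell(x')\ge\tfrac18M_\ell.$$

Hence $e_{\ell,i}=M_\ell-h_{\ell,i}-\Delta_{\ell-1}\ge M_\ell/16$. This neuron contributes at least $W^{L-\ell}M_\ell/16\ge M_L/24$ to the sum for $\Delta_L$ in (4). All terms of that sum are nonnegative, so there are at most $24B$ such neurons.

Replacing $u$ by $-u$ if necessary, assume $u(x^*)\ge0$. By Lemma A.1, for every $x$,

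$$M_{L+1}(x)-u(x)\le4BM_L(x^*)\le8BM_L(x)<M_{L+1}(x).$$

Thus $u(x)>0$. ∎

**Lemma A.3.** *Let $L\ge2$, $m=n+S$ and $W\ge2Lm$. Let $f\in\mathbf N_{L-1}(S)$ have parameters in $[-1,1]$. There are hidden layers of width $W$ and an admissible function $v$ of $h_L$ such that, on $[0,1]^n$,*

$$\Delta_L\le(S+3)M_L\qquad\text{and}\qquad v=\beta f\quad\text{for a constant }\beta\ge\frac{W}{9m^2}.$$

*Proof.* Let $\mu=1/(n+1)$, and let $S_\ell\ge0$ be the number of neurons in layer $\ell$ of $f$. For $1\le\ell\le L-1$, our layer $\ell$ consists of:

- a *copy* $\mu g$ of each neuron $g$ in layer $\ell$ of $f$;
- for each $s$ that is an input coordinate or a neuron in an earlier layer of $f$, its own *pair* of neurons with difference $\mu s$;
- neurons equal to $T_{\ell-1}$, of cost zero, in all remaining positions.

The copies and pairs occupy at most $2m\le W$ positions.

**Layer 1.** We have $\mu(w\cdot x+b)=\mu w\cdot h_0+\mu(b-\sum_jw_j)$. This is admissible, so the copies can be formed. Each costs at most $M_1$.

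For $x_j$, use the pair $(T_0-\mu,\ T_0-\mu h_{0,j})$. Both entries are admissible and nonnegative, so $\sigma$ leaves them unchanged. These pairs together cost at most $3n\mu\le n+1\le M_1$. The layer costs at most $(S_1+1)M_1$.

**Layers $2\le\ell\le L-1$.** For each argument $s$ of a neuron in layer $\ell$ of $f$, the value $\mu s$ is present in our layer $\ell-1$, as a copy or as the difference of a pair. Different arguments use different neurons. By positive homogeneity of $\sigma$, the new copies can therefore be formed with admissible parameters. Each costs at most $M_\ell$.

From a pair $(\alpha,\alpha')$ in layer $\ell-1$, form the pair $(T_{\ell-1}-\alpha',\ T_{\ell-1}-\alpha)$, which has the same difference. From a copy $\alpha$ in layer $\ell-1$, form the pair $(T_{\ell-1},\ T_{\ell-1}-\alpha)$. These neurons have weights in $\{0,1\}$ and bias $1$, so $\sigma$ leaves them unchanged. Each costs at most $M_{\ell-1}\le M_\ell/W$. The layer costs at most $(S_\ell+2m/W)M_\ell$.

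**Layer $L$.** As above, $\mu f=P(h_{L-1})$ for an admissible $P$ with at most $2m$ nonzero weights. Write $P=P^+-P^-$ by taking positive and negative parts of all its parameters, and put $\lambda=1/(2m+1)$. Then

$$0\le\lambda P^\pm(h_{L-1})\le M_{L-1}.$$

Take $\lfloor W/2\rfloor$ neurons equal to $T_{L-1}-\lambda P^-(h_{L-1})$, and as many equal to $T_{L-1}-\lambda P^+(h_{L-1})$. If $W$ is odd, the last neuron is $T_{L-1}$. All their parameters lie in $[0,1]$, so $\sigma$ leaves them unchanged. The layer costs at most $WM_{L-1}\le M_L$.

Let $v$ be the sum of the first group minus the sum of the second. Then $v=\lfloor W/2\rfloor\lambda\mu f$. The coefficient is at least $W/(9m^2)$, because $\lfloor W/2\rfloor\ge W/3$, $\lambda\ge1/(3m)$ and $\mu\ge1/m$.

Finally, (3) and (4) give $\Delta_L\le(S+2+2mL/W)M_L\le(S+3)M_L$. ∎

### A.2 Proof of the theorem

Put $\Gamma=M_{L+1}-(S+5)M_L$. By (1) and $M_L\ge2W^{L-1}$,

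$$\Gamma\ge\tfrac12WM_L\ge W^L.\tag{5}$$

**Part One: a network with nearly maximal margins.** Apply Lemma A.3 to the network expressing the dataset, and let $G=T_L\tanh v\in\mathbf G_{W,L}(n)$. Condition (1) gives $\beta c\ge\frac12\ln(2W)$. Since $\tanh t\ge1-2e^{-2t}$, every training point satisfies $y_i\tanh v(x_i)\ge1-1/W$. Also $T_L/W\le M_{L+1}/W\le2M_L$. Therefore

$$y_iG(x_i)\ge T_L(x_i)-2M_L(x_i)\ge\Gamma(x_i).\tag{6}$$

**Part Two: every $q$-minimizer fits the data.** From now on, $u$, $v$ and the hidden neurons belong to a $q$-minimizer $F$. Using (6) and $\phi(t)\le e^{-t}$, and then (5) and (2), we obtain

$$\sum_i\phi(y_iF(x_i))\le q\sum_ie^{-\Gamma(x_i)}\le qNe^{-W^L}\le\tfrac12<\ln2.\tag{7}$$

Hence $y_iF(x_i)>0$ for all $i$.

**Part Three: the amplitude is nearly maximal at one point.** By the first inequality in (7), some index $i$ satisfies $\phi(y_iF(x_i))\le qe^{-\Gamma(x_i)}$. For $t\ge0$ we have $\phi(t)\ge e^{-t}/2$. By (2), $\ln(2q)\le W^{L-1}\le M_L$. Consequently

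$$|u(x_i)|\ge y_iF(x_i)\ge\Gamma(x_i)-\ln(2q)\ge M_{L+1}(x_i)-(S+6)M_L(x_i).$$

**Part Four: elimination of the linear neurons.** Lemma A.2 with $B=S+6$ gives property 2 and shows that $u$ has a constant sign $s\in\{-1,1\}$.

Each non-switching neuron equals its pre-activation throughout the cube. Substitute these affine expressions into later neurons and into $v$, layer by layer. Each switching neuron then applies $\sigma$ to an affine function of $x$ and earlier switching neurons. Likewise, $v$ is affine in $x$ and the switching neurons. So $sv$ agrees on the cube with a member of $\mathbf N_L(24(S+6))$, and it has the same sign as $F$. ∎

## Appendix B. Proof of Theorem 4.2

We use two published results.

**(a)** (Anthony & Bartlett, 1999, Theorem 8.3.) For $r\ge p$ polynomials $g_i$ of degree at most $d\ge1$ in $p$ real variables, the vector $(\mathbf 1\{g_i>0\})_{i\le r}$ takes at most $2(2erd/p)^p$ values. Repeating each polynomial $p$ times gives the bound $2(2erd)^p$ for every $r\ge1$.

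**(b)** (Blumer et al., 1989.) Let a class of events have growth function $\Pi$, and let $N\ge8/\epsilon$. The probability that $N$ independent samples all miss some event in the class of probability greater than $\epsilon$ is at most $2\Pi(2N)2^{-\epsilon N/2}$.

The next lemma is the counting argument of Bartlett et al. (1998), applied to our class.

**Lemma B.1.** *Let $k\ge1$ and $N\ge2$. For any distribution, with probability at least $1-\delta$, every $f\in\mathbf N_L(k)$ that fits the sample has error $O\big((V_L(k)\ln N+\ln(1/\delta))/N\big)$.*

*Proof.* We may assume $k\le N$, since otherwise the bound is trivial. After empty layers are deleted, there are at most $2^k$ lists of layer sizes. Each has $\Lambda\le\min\{L,k\}$ layers and $p\le(k+1)(n+k+1)$ parameters.

Fix one list and $2N$ labeled points. Suppose that, at each point, it is specified which neurons in the layers before layer $j$ are positive. The pre-activations in layer $j$ at these points are then at most $2kN$ polynomials in the parameters, of degree at most $j\le k+1$. The same holds for the values $y_if(x_i)$, with $j=\Lambda+1$.

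Applying (a) successively, the events $\{yf(x)\le0\}$ satisfy

$$\Pi(2N)\le2^k\Big[2\big(4ek(k+1)N\big)^{(k+1)(n+k+1)}\Big]^{\min\{L,k\}+1}.$$

Thus $\ln\Pi(2N)=O(V_L(k)\ln N)$, and (b) gives the claim. ∎

**Proof of the theorem.** Almost surely, the sample is expressed by $\mathbf N_{L-1}(S)$ with confidence $c$. By Theorem 4.1, every $q$-minimizer has the same sign as a member of $\mathbf N_L(k)$ that fits the sample, where $k=24(S+6)\le168S$. Apply Lemma B.1 and $V_L(k)=O(V_L(S))$. The event in that lemma does not involve $W$ or $q$. ∎

## Appendix C. Proof of Theorem 5.1

Ehrenfeucht et al. (1989) show that learning a class that shatters $d\ge2$ points requires $(d-1)/(32\epsilon)$ samples when $\epsilon\le1/8$ and $\delta\le1/100$. Their hard distributions are supported on the shattered set. It therefore suffices to find $\Omega(V_L(S))$ points on which $\mathbf N_{L-1}(S)$ fits every labeling. Affine functions already shatter two points, so the requirement $d\ge2$ is harmless. Put $r=\lfloor S/6\rfloor$.

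**Part One: a selector.** On a finite input set, let $I\in\{1,\dots,t\}$ and $b_1,\dots,b_t$ be affine functions of the inputs and existing neurons. Put $b_0=0$, and choose $K>0$ that bounds every $|b_i-b_{i-1}|$ on this set. Then

$$b_I=\sum_{i=1}^t\Big[\sigma\big(2K(I-i)+K+b_i-b_{i-1}\big)-\sigma\big(2K(I-i)+K\big)\Big],$$

because the $i$-th bracket equals $(b_i-b_{i-1})\mathbf 1\{I\ge i\}$. This uses one layer of $2t$ neurons.

**Part Two: storing real numbers.** We define a set $X$ of values of $(x_2,\dots,x_n)$. Let $x_2$ range over $\{1/r,\dots,1\}$. If $n-2\ge r$, let $(x_3,\dots,x_n)$ range over the standard basis vectors. Otherwise, let $x_3$ range over $\{1/r,\dots,1\}$ and set the later coordinates to zero. Then

$$|X|=r\max\{r,n-2\}=\Omega(S(n+S)).$$

Let $\theta:X\to\mathbb R$ be arbitrary, and put $b_j=\theta(j/r,x_3,\dots,x_n)$. In the first case, $b_j$ is linear in $x$ on $X$. In the second, it is affine in $x_3$ and the $r$ shared neurons $\sigma(x_3-l/r)$, $1\le l\le r$. The selector with $I=rx_2$ computes $\theta$, using at most $3r$ neurons in two layers in total. Hence $X$ is shattered, which proves the claim for $L\in\{3,4\}$.

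**Part Three: extracting signs.** Let $L\ge5$ and $t=\min\{r,L-4\}$. The tent map $\tau(z)=2z-4\sigma(z-\frac12)$ maps each of $(0,\frac12)$ and $(\frac12,1)$ onto $(0,1)$. By taking successive preimages, we can choose $\theta\in(0,1)$ so that the numbers $\tau^i(\theta)-\frac12$, for $1\le i\le t$, have any prescribed nonzero signs.

Compute these iterates with $t$ further layers of one neuron each. Let $x_1$ range over $\{1/t,\dots,1\}$, and use the selector with $I=tx_1$ to output $\tau^I(\theta)-\frac12$. The network has at most $3r+3t\le S$ neurons and at most $t+3\le L-1$ layers. It fits every labeling of $t|X|=\Omega(V_L(S))$ points. ∎

## Appendix D. Proof of Theorem 5.2

Two hidden layers can memorize $m$ points with $O(\sqrt m)$ neurons (Yun et al., 2019). We need a version that also vanishes on any number of other given points.

**Lemma D.1.** *Let $X\subset\mathbb R^n$ be finite and let $E\subseteq X$ with $|E|\le m$, where $m\ge1$. Some $g\in\mathbf N_2(5\lceil\sqrt m\rceil)$ is positive on $E$ and zero on $X\setminus E$.*

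*Proof.* Assume $E\ne\emptyset$, and put $r=\lceil\sqrt m\rceil$. Using a linear function that is injective on $X$, identify $X$ with a set of real numbers. Choose $\tau>0$ smaller than every distance between them.

Split the ordered set $X$ into at most $r$ consecutive groups, each containing between $1$ and $r$ elements of $E$. List those in group $b$ as $t_{b,1},\dots,t_{b,r}$, with repetitions if needed.

For $j\le r$, let $g_j$ be continuous and piecewise linear, equal to $t-t_{b,j}$ on the convex hull of group $b$, with breakpoints only at the endpoints of these hulls. All $g_j$ are affine functions of $t$ and of the same set of at most $2r$ ReLU neurons. Define

$$g=\sum_{j=1}^r\big[\sigma(g_j+\tau)-2\sigma(g_j)+\sigma(g_j-\tau)\big]=\sum_{j=1}^r\max\{\tau-|g_j|,0\}.$$

This uses $3r$ further neurons in a second layer. At a point $t$ of group $b$, the sum is positive exactly when $t=t_{b,j}$ for some $j$. ∎

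**Part One: the sample is fitted by a small network.** Choose $f_0\in\mathbf N_{L-1}(S)$ with error $\eta\le a_{L-1}(S)+1/N$. Its number $Z$ of training errors satisfies $\mathbb E e^Z\le e^{(e-1)\eta N}$. By Markov's inequality, with probability at least $1-\delta/3$,

$$Z\le m:=2Na_{L-1}(S)+2+\ln(3/\delta).$$

Almost surely, the sample has no conflicting labels. Apply Lemma D.1 to the misclassified positive inputs and to the misclassified negative inputs, obtaining $g_+$ and $g_-$. For large $K$, the function $f_0+K(g_+-g_-)$ fits the sample. Since $L-1\ge2$, it belongs to $\mathbf N_{L-1}(S')$, where $S'=S+10\lceil\sqrt m\rceil$.

**Part Two: choice of the width.** As $j\to\infty$, the events that the sample is expressed by $\mathbf N_{L-1}(S')$ with confidence $1/j$ increase to the event that some member of this class fits it. So for some deterministic $c>0$, the sample is expressed with confidence $c$ with probability at least $1-2\delta/3$. Choose $W_*$ so that (1), for $S'$ and $c$, and (2) hold for all $W\ge W_*$.

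**Part Three: the two bounds.** For a sufficiently large absolute constant $C_0$, we have $24(S'+6)\le k$. On the event of Part Two, Theorem 4.1 shows that every $q$-minimizer has the same sign as a member of $\mathbf N_L(k)$ that fits the sample. Its error is therefore at least $a_L(k)$.

Lemma B.1, with failure probability $\delta/3$, gives the upper bound. The term $\ln(3/\delta)$ is absorbed because $V_L(k)\ge k^2\ge\ln(3/\delta)$. ∎

## Appendix E. Proof of Proposition 6.1

Constants in this proof may depend on $L$. Let $y=1$ with probability $p=n^{-7}$, and $y=-1$ otherwise. Let $\xi$ be uniform on $\{0,1\}^{n-1}$ and independent of $y$, and put $x=(\frac12+y2^{-n},\xi)$.

With probability at least $0.99-N^22^{-n}$, the sampled values of $\xi$ are distinct and at most $100pN$ labels are positive. We work on this event.

**Part One: memorizing $\xi$ gives a large margin.** Let $E$ be the set of values of $\xi$ in the positive samples. Then $g=2\cdot\mathbf 1_E-1$ agrees with all training labels. By Parseval's identity and the Cauchy–Schwarz inequality, the Fourier coefficients of $g$ on $\{0,1\}^{n-1}$ have absolute sum at most $1+2\sqrt{|E|}\le21\sqrt{pN}$.

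For $t=\sum_{j\in I}\xi_j$, the corresponding character is

$$(-1)^t=1-2\sigma(t)+4\sum_{i=1}^{n-2}(-1)^{i+1}\sigma(t-i).$$

Each $(t-i)/(2n)$, $0\le i\le n-2$, is an admissible function of $h_0$. So each character is a combination of first-layer neurons whose coefficients have absolute sum at most $8n^2$. Hence $g=\sum_r\alpha_r\psi_r$, with at most $n2^n$ first-layer neurons $\psi_r$ and

$$\sum_r|\alpha_r|\le Q:=168n^2\sqrt{pN}.$$

For large $W$, the first layer has room for $\lceil W|\alpha_r|/(2Q)\rceil$ copies of each $\psi_r$. Then $Wg/(2Q)$ is an admissible function of $h_1$.

Each further layer multiplies such a function $z$ by $\lfloor W/2\rfloor\ge W/3$, using that many copies of $\sigma(z)$ and of $\sigma(-z)$. So some ungated network has all training margins at least $2\gamma$, where

$$\gamma=\frac{W^L}{2\cdot3^LQ}.$$

Every minimizer has total loss at most $Ne^{-2\gamma}$, which is less than $\phi(\gamma)$ for large $W$. All its training margins thus exceed $\gamma$.

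**Part Two: this margin persists on many negative inputs.** Golowich et al. (2018, Theorem 2) consider bias-free ReLU networks with $d$ matrices, row $\ell_1$ norms at most $B_1,\dots,B_d$, and inputs in $[-B,B]^{n'}$. They bound the Rademacher complexity by

$$2B\sqrt{(d+1+\ln n')/N}\ \prod_jB_j.$$

Absorb our biases into a constant coordinate in each layer. The row norms are then at most $n+1$ in the first matrix and $W+1$ in the other $L$. So the Rademacher complexity of $\mathbf H_{W,L}(n)$ is $R=O(nW^L\sqrt{\ln n/N})$.

Apply the Rademacher generalization bound and the contraction lemma (Mohri et al., 2018, Theorem 3.3 and Lemma 5.7) to the ramp loss that is $1$ below $\gamma/2$ and $0$ above $\gamma$. With probability $0.99$, every network with all training margins at least $\gamma$ satisfies

$$\Pr\big(yF(x)\le\gamma/2\big)\le\frac{4R}{\gamma}+\sqrt{\frac{\ln100}{2N}}=O\big(n^3\sqrt{p\ln n}+N^{-1/2}\big)\le\frac14$$

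for large $n$. Negative labels have probability at least $\frac12$. Hence $F(\frac12-2^{-n},\xi)<-\gamma/2$ for at least half of all $\xi$.

**Part Three: the neighboring positive inputs are misclassified.** The network is $W^L$-Lipschitz in $x_1$. Since $N\le2^{n/3}$, we have $2^{1-n}W^L<\gamma/2$ for large $n$. Thus $F(\frac12+2^{-n},\xi)<0$ for the same values of $\xi$, and the error is at least $p/2$. The total failure probability is at most $0.02+2^{-n/3}<0.1$. ∎

## Appendix F. Proof of Proposition 6.2

Inequalities (5) and (6) use only condition (1). Let $F$ be an exact minimizer and write $\Gamma_i=\Gamma(x_i)$. Then

$$\sum_i\phi(y_iF(x_i))\le\sum_i\phi(\Gamma_i).\tag{8}$$

Since $\phi$ is strictly decreasing, some $i$ has $y_iF(x_i)\ge\Gamma_i$. Part Four of Appendix A.2 now gives properties 2 and 3 of Theorem 4.1.

It remains to show that $F$ fits the data. Put

$$\gamma=\min_i\Gamma_i,\qquad M=\max_iM_L(x_i),\qquad\kappa=\frac{\phi(0)-\phi(\gamma)}{\gamma}>0.$$

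By convexity, $\phi$ decreases at rate at most $\kappa$ on $[\gamma,\infty)$. Since $y_iF(x_i)\le M_{L+1}(x_i)\le\Gamma_i+(S+5)M$, every point satisfies

$$\phi(y_iF(x_i))\ge\phi(\Gamma_i)-\kappa(S+5)M.$$

A misclassified point satisfies $\phi(y_iF(x_i))\ge\phi(0)\ge\phi(\Gamma_i)+\kappa\gamma$. If one exists, (8) forces $\gamma\le N(S+5)M$. But (3) and (5) give $\gamma\ge WM/4$, which contradicts $W>4N(S+5)$.

Thus Theorem 4.1 holds for this loss, and the proof of Theorem 4.2 is unchanged. ∎
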